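\documentclass[11pt]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\id}{\mathrm{id}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{rem}{Remark}

\title{A short proof of the lower-triangle factorization of functions in DAG-DNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

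\begin{document}
\maketitle

\begin{abstract}
A deep neural network drawn as a directed acyclic graph (a DAG-DNN) defines a function between every pair of its nodes. Hwang's factorization theorem writes the matrix of these functions as a product of invertible lower-triangular matrices, one for each level of the graph. We derive the theorem from a single identity: two row operations add up when the second reads none of the rows changed by the first. The proof needs no block multiplication and no distinction between types of nodes. It also identifies the inverse in the theorem as the identity minus the matrix of arc functions. Since products of matrices of functions are not associative, the assertion that this inverse is two-sided has two readings. We prove it when the factors are applied from right to left, and show by a three-node example that it is false if they are multiplied out first.
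\end{abstract}

\section{Introduction}

Skip connections and parallel branches prevent many deep neural networks (DNNs) from being written directly as a chain of layers. Statements meant for all feedforward architectures are therefore better made about a directed acyclic graph (DAG) whose arcs carry functions. In such a DAG-DNN, the sub-graph between any two nodes computes a function, and these functions form the all-pair function matrix $\bC$.

The main theorem of Hwang \cite[Theorem 5]{hwang} concerns a network with levels $0,\dots,L$. It states that $\bC=\bB_L\cdots\bB_1$, where the lower-triangular matrix $\bB_n$ holds the arcs entering level $n$. It also states that $\bB_n$ is inverted by negating those arcs, and that $\bB_1^{-1}\cdots\bB_L^{-1}$ inverts $\bC$.

In this paper, we prove the theorem starting from the inverse. If $\bA$ is the matrix of arc functions, then the definition of $\bC$ is the equation $(\bI-\bA)\bC=\bI$. Unlike $\bC$, the matrix $\bI-\bA$ contains no compositions, and one identity both factors it and inverts the factors. Solving the equation then gives the factorization of $\bC$. The argument allows arbitrary arc functions and arcs that jump over levels.

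One clause of the theorem requires care. In $\bC\bC^{-1}=\bI$, the symbol $\bC$ must stand for its factors, applied one after another. This is how \cite{hwang} evaluates $\bC$ at an input, and it is the sense in which we prove the clause. If $\bC$ is multiplied out first, then it may have no two-sided inverse (Example~\ref{ex:relu}). All other clauses are proved as stated in \cite{hwang}.

Section~\ref{sec:related} reviews the earlier proof and the sources of our ideas. Section~\ref{sec:algebra} sets out the matrix algebra, and Section~\ref{sec:main} proves the theorem. Section~\ref{sec:pruning} recovers its application to pruning, and Section~\ref{sec:conclusions} concludes.

\medskip
\noindent\textbf{Notation:}\\
Bold capitals are matrices and bold small letters are vectors. We write $\id$ for an identity function and $\bI$ for the matrix with $\id$ on the diagonal and $0$ elsewhere. Our $\bC_n$, $\bB_n$ and $\bD_n$ are the matrices $\bC_{\leq n}$, $\bB_{n,n-1}$ and $\bC_{\leq n}^{-1}$ of \cite{hwang}.

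\section{Related works}\label{sec:related}

\subsection{DAG-DNNs and their factorization}

Hwang and Tung \cite{hwangtung} construct DAG-DNNs from series connections, duplications and concatenations. Hwang \cite{hwang} replaces each concatenation by a sum, which makes a matrix calculus possible.

The only earlier proof of the factorization theorem that we know is the one in \cite{hwang}. It is not long, but it has four separate steps. A block recursion for the leading sub-matrices of $\bC$ is first drawn from a definition by cases. A product of $3\times3$ block matrices then gives $\bC_n=\bB_n\bC_{n-1}$, and a second such product gives $\bB_n^{-1}\bB_n=\bI$. Finally, the inverse of $\bC$ is inferred by the usual rule for inverting a product, a rule that needs justification when multiplication is not associative. Identity \eqref{eq:key} below replaces all four steps.

\subsection{Triangular systems and lifting}

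It is well known that a forward pass solves a triangular system of equations \cite{naumov,song}. Closest to our setting, Li, Luo and Ma \cite{li} describe a network by a strictly lower-triangular matrix of non-linear operators and obtain the node values by fixed-point iteration. For linear arcs, Edelman, Aky\"urek and Wang \cite{edelman} express path weights through $(\bI-\bA)^{-1}$ and its elementary factors. Bosca and Ghrist \cite{bosca} obtain a unitriangular operator for each activation pattern of a ReLU network.

The ingredients of our proof are classical. In Gaussian elimination, an elementary factor is inverted by a change of sign, and suitably ordered factors are multiplied by superposing their entries \cite[Lecture 20]{trefethen}. Identity \eqref{eq:key} is the non-linear form of these two facts. The change of sign also inverts lifting steps \cite{daubechies} and additive coupling layers \cite{dinh}. Regaining associativity by treating matrices as maps is the idea behind the matrix near-rings of Meldrum and van der Walt \cite{meldrum}. Our contribution is to apply these ideas to the equation $(\bI-\bA)\bC=\bI$. No result of the cited works is assumed.

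\section{Matrix algebra of DAG-DNNs}\label{sec:algebra}

A \emph{network} is a finite directed graph whose nodes have levels in $\{0,\dots,L\}$, such that every arc goes from a lower level to a higher one. Node $i$ holds a vector in $V_i=\R^{d_i}$. An arc $k\to i$ carries an arbitrary function $a_{ik}\colon V_k\to V_i$, and a node adds the vectors that arrive at it. Parallel arcs, if any, are merged by adding their functions. The DAG-DNNs with addition-nodes of \cite{hwang} are networks in this sense, the level of a node being the length of a longest path to it from the input.

Rows and columns of matrices are indexed by the nodes, listed by increasing level. The $(i,j)$ entry is a function from $V_j$ to $V_i$. As in \cite{hwang}, sums are pointwise,
\begin{align*}
(\bM\bX)_{ij}=\sum_k \bM_{ik}\circ\bX_{kj},
\end{align*}
and longer products are bracketed from the right, so that $\bM\bN\bX$ means $\bM(\bN\bX)$. An entry $0$ marks the absence of a signal, and $f\circ0=0$ (see Remark~\ref{rem:zero}). These definitions give
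\begin{align}\label{eq:rules}
(\bM\pm\bN)\bX=\bM\bX\pm\bN\bX,\qquad \bI\bX=\bX\bI=\bX .
\end{align}
We write $[\bM]$ for the map $\bX\mapsto\bM\bX$. Composition of these maps is associative, although the matrix product is not. The value of $[\bM_1]\circ\cdots\circ[\bM_r]$ at $\bI$ is the product $\bM_1\cdots\bM_r$.

\begin{rem}\label{rem:zero}
The rule $f\circ0=0$ is tacit in \cite{hwang}, and the statement of the theorem needs it. Without it, a single arc $x\mapsto x+1$ would put $x\mapsto x+1$ on the diagonal of $\bB_1\bC_0$. The rule is literally true for functions that fix the origin, and a variant of the usual extra coordinate for biases reduces every network to that case. Replace $V_i$ by $V_i\times\R$ and each arc function $a$ by
\begin{align*}
(\bx,s)\mapsto
\begin{cases}(a(\bx),1)&\text{if } s\neq0,\\ (\bzero,0)&\text{if } s=0.\end{cases}
\end{align*}
An entry is then read by applying it to $(\bx,1)$ and discarding the last coordinate. A signal started at node $j$ has a positive last coordinate at the nodes reachable from $j$ and is zero elsewhere. The arcs leaving reachable nodes thus act as before, and all other arcs are silent. We may therefore take all matrix entries to fix the origin.
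\end{rem}

\section{Functions on sub-graphs}\label{sec:main}

\subsection{Factorization into lower-triangle matrices}

The function $f[i,j]$ of the sub-graph from node $j$ to node $i$ is defined by recursion on the level of $i$:
\begin{align}\label{eq:def}
f[j,j]=\id,\qquad
f[i,j]=\sum_{\substack{k\to i\\ k\text{ reachable from }j}} a_{ik}\circ f[k,j]\quad(i\neq j).
\end{align}
This formula collects the cases listed in \cite{hwang}. A node counts as reachable from itself, so an arc $j\to i$ gives the term $k=j$. If $i$ is not reachable from $j$, the sum is empty and $f[i,j]=0$.

\begin{defn}
(i) The \emph{arc matrix} $\bA$ has entry $a_{ik}$ if $k\to i$ is an arc, and $0$ otherwise. The \emph{all-pair function matrix} $\bC$ has entries $f[i,j]$.\\
(ii) $\bE_n$ is obtained from $\bA$ by setting to zero all rows except those of level $n$, and
\begin{align*}
\bB_n=\bI+\bE_n,\qquad \bD_n=\bI-\bE_1-\cdots-\bE_n .
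\end{align*}
Thus $\bD_0=\bI$ and $\bD_L=\bI-\bA$.\\
(iii) $\bC_n$ is the all-pair function matrix of the network left after deleting the arcs that enter levels above $n$. Thus $\bC_0=\bI$ and $\bC_L=\bC$.
\end{defn}

Each $\bB_n$ is lower triangular, with identities on the diagonal and arc functions or zeros below it. In matrix notation, \eqref{eq:def} reads $\bC=\bI+\bA\bC$, because unreachable nodes contribute $0$ and no predecessor of $j$ is reachable from $j$. The network in (iii) has arc matrix $\bE_1+\cdots+\bE_n$, so the definition of $\bC_n$ is the equation
\begin{align}\label{eq:DC}
\bD_n\bC_n=\bI .
\end{align}

\begin{thm}[Lower-triangle factorization]\label{thm:main}
The following hold for every network and $1\le n\le L$.\\
(i) $\bC_n=\bB_n\bC_{n-1}=\bB_n\cdots\bB_1\bC_0$.\\
(ii) The matrix $\bB_n^{-1}:=\bI-\bE_n$ satisfies $\bB_n^{-1}\bB_n=\bB_n\bB_n^{-1}=\bI$.\\
(iii) $\bD_n=\bD_{n-1}\bB_n^{-1}=\bB_1^{-1}\cdots\bB_n^{-1}$, and this matrix inverts the product in (i) on both sides:
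\begin{align}\label{eq:twosided}
\bD_n\bB_n\cdots\bB_1=\bI=\bB_n\cdots\bB_1\bD_n .
\end{align}
\end{thm}

\begin{proof}
Let $\bQ=\pm\bE_n$, and let $\bP$ be a sum of matrices $\pm\bE_k$ with $k\le n$. Adding $\bQ\bX$ to $\bX$ changes only rows of level $n$, whereas $\bP\bX$ depends only on the rows of $\bX$ below level $n$. Hence $(\bI+\bP)(\bX+\bQ\bX)=\bX+\bQ\bX+\bP\bX$ for every $\bX$; that is,
\begin{align}\label{eq:key}
[\bI+\bP]\circ[\bI+\bQ]=[\bI+\bP+\bQ].
\end{align}
With $\bP=-\bQ$, this says that $[\bB_n]$ and $[\bB_n^{-1}]$ are inverse maps. With $\bI+\bP=\bD_{n-1}$ and $\bQ=-\bE_n$, it gives
\begin{align*}
[\bD_n]=[\bD_{n-1}]\circ[\bB_n^{-1}]=\cdots=[\bB_1^{-1}]\circ\cdots\circ[\bB_n^{-1}].
\end{align*}
Thus $[\bD_n]$ is a bijection with inverse $[\bB_n]\circ\cdots\circ[\bB_1]$. Evaluating these identities of maps at $\bI$ gives (ii) and (iii). Applying the inverse to \eqref{eq:DC} gives $\bC_n=\bB_n\cdots\bB_1\bI$ for each $n$, which is (i).
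\end{proof}

Theorem~\ref{thm:main} is \cite[Theorem 5]{hwang}, together with the closed form $\bC^{-1}=\bI-\bA$. The first equality in \eqref{eq:twosided} is $\bC^{-1}\bC=\bI$. The second is $\bC\bC^{-1}=\bI$, with $\bC$ written as its factors and the product bracketed from the right. For linear arcs, the brackets do not matter. The next example shows that in general they cannot be moved.

\begin{exam}\label{ex:relu}
Consider the chain $0\to1\to2$ of scalar nodes, whose first arc carries $\id$ and whose second carries $\rho=\mathrm{ReLU}$. Then
\begin{align*}
\bC=\begin{bmatrix}\id&0&0\\ \id&\id&0\\ \rho&\rho&\id\end{bmatrix},\qquad
\bD_2=\begin{bmatrix}\id&0&0\\ -\id&\id&0\\ 0&-\rho&\id\end{bmatrix}.
\end{align*}
The bottom-left entry of $\bC\bD_2=(\bB_2\bB_1)\bD_2$ is $x\mapsto\rho(x)+\rho(-x)=|x|$, so $\bC\bD_2\neq\bI$. No other matrix can serve. Indeed, a row $(y_0,y_1,y_2)$ times $\bC$ equals
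\begin{align*}
(y_0+y_1+y_2\circ\rho,\;\; y_1+y_2\circ\rho,\;\; y_2),
\end{align*}
which determines $y_2$, $y_1$ and $y_0$ in turn. Hence $\bD_2$ is the only left inverse of $\bC$, and the multiplied-out matrix $\bC$ has no two-sided inverse.
\end{exam}

\subsection{Evaluation on vectors}\label{sec:evaluation}

A matrix acts on block vectors $\bx\in\prod_iV_i$ by $(\bM\bx)_i=\sum_k\bM_{ik}(\bx_k)$. Here we use the original arc functions, without the extra coordinate. The argument for \eqref{eq:key} holds word for word with $\bx$ in place of $\bX$, since it does not use the rule $f\circ0=0$. Thus $\bx\mapsto\bx-\bA\bx$ is a bijection, with inverse $\bx\mapsto\bB_L\cdots\bB_1\bx$.

Let $\bar\bu$ be the block vector with an input $\bu$ at the input node and zeros elsewhere. The node values $\bx$ produced by this input satisfy
\begin{align}\label{eq:state}
\bx-\bA\bx=\bar\bu .
\end{align}
They are therefore the unique solution of \eqref{eq:state}, namely $\bx=\bB_L\cdots\bB_1\bar\bu$. This is the evaluation formula of \cite{hwang}.

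\section{Application to structural pruning}\label{sec:pruning}

Hwang uses the factorization to obtain a weak form of the lottery ticket hypothesis \cite{frankle}; see \cite[Theorem 7]{hwang}. That result follows from the uniqueness in \eqref{eq:state}.

Let the loss be $\cL(\theta)=\epsilon(\theta)+R(|\theta|)$, where $\epsilon$ is the mean training error and $R$ is a non-decreasing function of the number $|\theta|$ of parameters. Let $\theta_0(t)$ be the parameters of the original network at training time $t$. Let $\theta_0^*$ be its trained parameters, and put $\epsilon_0^*=\epsilon(\theta_0^*)$.

\begin{cor}
Let $Z$ be a set of non-input nodes whose values at time $t$ are zero on every training input. Delete the arcs entering $Z$, so that these nodes hold the constant value zero, and let $\theta_1(t)$ be the remaining parameters. Then $\cL(\theta_1(t))\le\cL(\theta_0(t))$. Suppose further that
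\begin{align*}
\cL(\theta_1(t))\le\cL(\theta_0^*)\quad\text{and}\quad R(|\theta_0|)-R(|\theta_1|)\le c\,\epsilon_0^* .
\end{align*}
Then training the pruned network from $\theta_1(t)$ by any algorithm that does not increase $\cL$ gives $\epsilon(\theta_1(t'))\le(1+c)\epsilon_0^*$ for all $t'\ge t$.
\end{cor}

\begin{proof}
Let $\bx$ be the node values for a training input. By \eqref{eq:state}, $(\bA\bx)_i=\bx_i=\bzero$ for $i\in Z$. Hence $\bx$ still solves \eqref{eq:state} after the rows of $\bA$ in $Z$ are set to zero. By uniqueness, the pruned network has the same node values and the same training error, while $R$ does not increase. The last estimate is the one in \cite{hwang}:
\begin{align*}
\epsilon(\theta_1(t'))=\cL(\theta_1(t'))-R(|\theta_1|)\le\epsilon_0^*+R(|\theta_0|)-R(|\theta_1|)\le(1+c)\epsilon_0^* .
\end{align*}
This proves both assertions.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

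The all-pair function matrix of a DAG-DNN is the solution of $(\bI-\bA)\bC=\bI$. Because every arc climbs in level, a single identity splits $\bI-\bA$ into row operations and inverts each of them. The lower-triangle factorization, its inverse and the evaluation formula all follow. The inverse is two-sided when the factors are applied in turn, and in general only a left inverse once they have been multiplied out.

\end{document}
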